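\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cory}[theo]{Corollary}
\newtheorem{defn}[theo]{Definition}
\numberwithin{equation}{section}
\newcommand{\Proof}{\noindent{\bf Proof:} }
\newcommand{\QED}{\hfill$\blacksquare$\medskip}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\nf}{n_{\rm freq}}
\newcommand{\nt}{n_{\rm imp}}

\begin{document}

\title{Dominant Poles of Large Flocks: How Many Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N$ identical damped oscillators follow a leader, each coupled to its two neighbors, with more weight on the one in front. All parameters except $N$ are fixed. The response of the last agent has $2N$ poles, none of which appears to be negligible. We ask how many poles it takes to reproduce this response uniformly, with an error of at most a fixed fraction $\varepsilon\le\frac14$ of its peak. There are three answers. If the poles must be eigenvalues of the flock, the number is asymptotic to $\theta N$, where $\theta\in(0,1)$ does not depend on $\varepsilon$. If they can be placed freely, the frequency response takes asymptotically $K\sqrt{N\log(1/\varepsilon)}$ poles, while the impulse response takes only on the order of $\log N$. We give formulae for $\theta$ and $K$. For $\varepsilon=N^{-\alpha}$ the last count is of order $N^{2\alpha}$ if $0<\alpha\le\frac14$, and is asymptotic to $K\sqrt{(\alpha-\frac14)N\log N}$ if $\alpha>\frac14$.
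\end{abstract}

\section{Introduction}

This note is about replacing a large flock by a small linear system that imitates its last agent. The flock is that of Veerman and Tangerman \cite{VT}:
\begin{equation}\label{flock}
\ddot z_k=\Big(f+g\frac{d}{dt}\Big)\big(z_k-(1-\rho)z_{k-1}-\rho z_{k+1}\big),\qquad 1\le k\le N,\qquad z_{N+1}\equiv z_{N-1}.
\end{equation}
The followers start from $z_k=\dot z_k=0$. The leader is kicked, so that $z_0(t)=t$ for $t\ge0$. The \emph{frequency response} $a_N(\nu)$ is the ratio of the Laplace transforms of $z_N$ and $z_0$. We measure the \emph{impulse response} relative to the leader: $y_N=z_N-z_0$. Its Laplace transform is $\hat y_N=(a_N-1)/\nu^2$.

In \cite{VT}, $a_N$ is expanded in partial fractions and its dominant poles are counted. The count is two for $\rho>\frac12$ and of order $\sqrt N$ for $\rho=\frac12$. For $\rho<\frac12$ all residues are exponentially large. The authors conclude that on the order of $N$ poles matter, and they obtain no approximation of the orbit. This count, however, refers to one particular expansion. We ask what it becomes when the residues, and possibly the poles, are chosen in the best way.

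\begin{defn}
A \emph{model of order $n$} is a real, strictly proper rational function $r$ with at most $n$ poles, all in $\re\nu<0$. Its inverse Laplace transform is written $r^\vee$. Put $\|F\|=\sup_{\omega\in\mathbb R}|F(i\omega)|$ and $Z_N=\sup_{t>0}|y_N(t)|$. Then $\nf(N,\varepsilon)$ and $\nt(N,\varepsilon)$ are the least orders of models with
\[
\|a_N-r\|\le\varepsilon\|a_N\|\qquad\text{and}\qquad \sup_{t>0}|y_N(t)-r^\vee(t)|\le\varepsilon Z_N,
\]
respectively. We write $\nf^*$ and $\nt^*$ when the poles must be selected from the $2N$ eigenvalues of (\ref{flock}). Poles and eigenvalues are counted with multiplicity.
\end{defn}

For $0<\rho<\frac12$, $f,g<0$ and fixed $\varepsilon\le\frac14$, we prove the following as $N\to\infty$.
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
 & frequency response & impulse response\\
\hline\hline
poles among the eigenvalues & $\sim\theta N$ & $\sim\theta N$\\
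\hline
free poles & $\sim K\sqrt{N\log(1/\varepsilon)}$ & $\asymp\log N$\\
\hline
\end{tabular}
\end{center}
The first row (Theorem \ref{own}) gives the count of \cite{VT} a precise meaning and a sharp constant. It also identifies a set of eigenvalues that suffices, and this set contains fewer than half of them. The second row (Theorems \ref{freq} and \ref{imp}) shows that far smaller models exist. In particular, on the order of $\log N$ damped sinusoids follow the last agent for all time. The theorems also allow $\varepsilon$ to tend to zero, and $\nt$ then has a transition at $\varepsilon=N^{-1/4}$.

Subsequent work on this flock established the exponential \emph{size} of the response \cite{TVS}, and for the frequency response this was extended to general agents in \cite{HMHS}. We know of no earlier determination of the order needed to approximate it. The closest results concern pure delays. Lower bounds for their mean square approximation are given in \cite{BCQ,BBC}. Fran\c cois, Orvieto and Bach \cite{FOB} obtain mean square bounds that match up to constants, using equally spaced poles. Jawecki and Singh \cite{JS} study unitary approximation of $e^{i\omega x}$ on $[-1,1]$, where degree $n$ is useful up to $\omega=(n+1)\pi$. Theorem \ref{freq} is a sharp form, for flocks, of the principle seen there, that order is proportional to delay times bandwidth. The impulse response escapes that principle. For it we use a rank inequality of Alon \cite{Al} and known constructions for Tur\'an's power sum problem \cite{ER,Ka,An}.

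\medskip
\noindent{\bf Notational Conventions:} Throughout, $\rho\in(0,\frac12)$ and $f,g<0$ are fixed, $\kappa=(1-\rho)/\rho>1$, and $N$ is large. Except in Corollary \ref{abs}, $\varepsilon=\varepsilon_N$ is any sequence with
\begin{equation}\label{eps}
0<\varepsilon\le\tfrac14,\qquad \log(1/\varepsilon)=o(N).
\end{equation}
The positive constants $c,C$ may change from line to line and may depend on any parameter held fixed. We write $A\asymp B$ if $c\le A/B\le C$, and $A\sim B$ if $A/B\to1$. For $G\in L^1(\mathbb R)$ we put $G^\vee(t)=\frac1{2\pi}\int G(\omega)e^{i\omega t}d\omega$. A product such as $\chi F$ stands for $\chi(\omega)F(i\omega)$.

\section{Preliminary Results}

We first recall the eigenvalues and the frequency response. We then describe the response near its peak.

For $\phi\in[0,\pi]$ let $\nu_\pm(\phi)$ be the roots of
\[
\nu^2=\big(1-2\sqrt{\rho(1-\rho)}\cos\phi\big)(f+g\nu).
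\]
They fill a compact set $\Sigma$, which lies in $\re\nu\le-2v_1$ for some $v_1>0$. By \cite[Section 2]{VT}, the eigenvalues of the flock are $\nu_\pm(\phi_\ell)$ for $0\le\ell<N$, where $\phi_\ell\in(\frac{\ell\pi}N,\frac{(\ell+1)\pi}N)$.

Put $\gamma=1-\nu^2/(f+g\nu)$. Off $\Sigma$ the equation $\gamma=\rho\mu+(1-\rho)/\mu$ has a unique root $\mu(\nu)$ with $|\mu|<\sqrt\kappa$. This root is analytic off $\Sigma$ and vanishes only at $-f/g$ and at $\infty$. The transform of (\ref{flock}) is $\gamma \hat z_k=(1-\rho)\hat z_{k-1}+\rho\hat z_{k+1}$. Solving this recursion as in \cite{VT}, or using Cramer's rule, gives
\begin{equation}\label{aN}
a_N=\frac{(1+\kappa)(\kappa-\mu^2)\,\mu^N}{\kappa^2-\mu^2-\kappa(\mu^2-1)(\mu^2/\kappa)^N}
=\frac{{\rm const}\cdot(f+g\nu)^N}{\prod_{\ell,\pm}(\nu-\nu_\pm(\phi_\ell))}.
\end{equation}
Since $\mu=1+O(\nu^2)$ at the origin, $\hat y_N$ is regular there. Hence all four counts are at most $2N$.

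\begin{prop}\label{peak}
On $\omega\ge0$ the function $|\mu(i\omega)|$ attains its maximum $\Lambda$ at a single point $\omega_0>0$. We have $\Lambda>1$ and
\[
\log\frac{\mu(i\omega_0+\zeta)}{\mu(i\omega_0)}=-\tau\zeta+\frac b2\zeta^2+O(\zeta^3),\qquad\text{where }\tau>0\text{ and }\beta\equiv\re b>0 .
\]
\end{prop}

\Proof Rescale time so that $f=-1$, and use $s=\omega^2/(1+g^2\omega^2)\in[0,g^{-2})$ as the variable. Then $\re\gamma=1-s$ and $(\im\gamma)^2=g^2s^3/(1-g^2s)$. So $R(s)=|\mu(i\omega)|$ satisfies
\[
W(s,R)\equiv\frac{(1-s)^2}{\big(\frac{1-\rho}R+\rho R\big)^2}+\frac{g^2s^3}{(1-g^2s)\big(\frac{1-\rho}R-\rho R\big)^2}=1 .
\]
For $0<R<\sqrt\kappa$ we have $W_R>0$ and $W_{ss}>0$. At a critical point of $R(s)$ it follows that $R''=-W_{ss}/W_R<0$, so there is at most one such point. Moreover $R(0)=1$, $R'(0)=2/W_R>0$, and $R\to0$ as $\omega\to\infty$. This gives $\omega_0$, $\Lambda>1$ and $\beta>0$, and shows that $\tau$ is real. Finally, $\log|\mu|$ is harmonic on $\re\nu\ge0$ and has its maximum there at $i\omega_0$. Hopf's lemma gives $\tau>0$. \QED

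\begin{prop}\label{local}
There is a $u_0\in(0,\omega_0/4)$ with the following property. Let $F(\nu)$ be $a_N(\nu+x)$ or $\hat y_N(\nu+x)$, where $-\frac1N\le x\le\frac1N$. Then $|F(i\omega_0)|\asymp\Lambda^N$ and
\begin{equation}\label{logder}
\frac{F'}{F}(i\omega_0+\zeta)=-\tau N+bN\zeta+O(1+N|\zeta|^2)\qquad\text{for }|\zeta|\le2u_0 .
\end{equation}
For each fixed $u_1>0$,
\begin{equation}\label{far}
|F(i\omega)|\le \frac{C\Lambda^Ne^{-cN}}{1+\omega^2}\qquad\text{for }\big||\omega|-\omega_0\big|\ge u_1 .
\end{equation}
\end{prop}

\Proof On $\re\nu\ge-v_1$ the ratio $|\mu|^2/\kappa$ stays away from $1$. So (\ref{aN}) gives $a_N=h\mu^N(1+O(e^{-cN}))$ there, where $h$ is analytic, bounded, free of zeros, and independent of $N$. Near $i\omega_0$ we have $|\mu|\ge1+c$, so the same formula holds for $\hat y_N$ with $h/\nu^2$ in place of $h$. The first two claims follow from Proposition \ref{peak} and Cauchy's estimate.

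In the range of (\ref{far}) we have $|\mu(x+i\omega)|\le\min(\Lambda_1,C/(1+|\omega|))$ for some $\Lambda_1\in(1,\Lambda)$. This proves (\ref{far}), except for $\hat y_N$ near $0$. There we apply the maximum principle on a small disk on which $|\mu|\le\Lambda_1$. \QED

From now on $F$ denotes one of these functions. They are real, so estimates near $i\omega_0$ carry over to $-i\omega_0$. Integrating (\ref{logder}) gives, for $|u|\le u_0$,
\begin{equation}\label{gauss}
F(i\omega_0+iu)=F(i\omega_0)\exp\big(-i\tau Nu-\tfrac12bNu^2+O(|u|+N|u|^3)\big).
\end{equation}
Decreasing $u_0$ if necessary, we get $\|F\|\sim|F(i\omega_0)|$.

Call a sequence $w=w_N$ a \emph{width} if $w\to0$ and $w\ge cN^{-1/2}$. For a width, or for $w=0$, put
\[
E=\sup\big\{|F(i\omega)|:\ \big||\omega|-\omega_0\big|\ge w\big\}.
\]
If $w$ is a width and $u_0$ is small, (\ref{logder}) shows that on $w\le|u|\le u_0$ the function $\log|F(i\omega_0+iu)|$ decreases in $|u|$ at a rate of at least $\beta N|u|/2$. Therefore
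\begin{equation}\label{tail}
E=|F(i\omega_0)|\,e^{-(1+o(1))\beta Nw^2/2},\qquad |F(i\omega_0+iu)|\le CEe^{-cN(|u|-w)^2}\quad(w\le|u|\le u_0).
\end{equation}
By (\ref{gauss}) the second estimate also holds for $w=0$. In either case $E=\Lambda^Ne^{o(N)}$.

The standard Laplace method now gives the shape of the orbit. Insert (\ref{gauss}) and (\ref{far}) in the inversion integral, and use $\int(|u|+N|u|^3)e^{-cNu^2}du=O(1/N)$. Uniformly in $t>0$, with the principal square root,
\[
y_N(t)=2\re\Big[\frac{\hat y_N(i\omega_0)}{\sqrt{2\pi Nb}}\;e^{i\omega_0t}\,e^{-(t-\tau N)^2/(2Nb)}\Big]+O(\Lambda^N/N).
\]
Since $\re(1/b)>0$, this implies
\begin{equation}\label{packet}
Z_N\sim\frac{2|\hat y_N(i\omega_0)|}{\sqrt{2\pi N|b|}}\asymp\frac{\Lambda^N}{\sqrt N},\qquad
|y_N(t)|\le CZ_N\big(e^{-c(t-\tau N)^2/N}+N^{-1/2}\big).
\end{equation}

\section{Laplace Transform and Prescribed Poles}

In this section we give a condition under which a set of poles suffices. Let $S$ be a multiset of at most $2N$ points, closed under conjugation, in a fixed bounded subset of $\re\nu<0$. Its Blaschke product
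\[
B(\nu)=\prod_{\zeta\in S}\frac{\nu+\bar\zeta}{\nu-\zeta}
\]
has modulus $1$ on the imaginary axis. Fix $\eta\in(0,\frac1{10})$ and a width $w$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ where $||\omega|-\omega_0|\le w$ and to $0$ where $||\omega|-\omega_0|\ge(1+\eta)w$, with $\chi^{(j)}=O(w^{-j})$ for $j=1,2$. The condition below says that near $\omega_0$ the filter $B$ delays a signal by more than the flock does.

\begin{prop}\label{approx}
Suppose that
\begin{equation}\label{delay}
\log|B(-v+i\omega)|\ge(1+\eta)\tau Nv\qquad\text{for }0\le v\le v_0\equiv\eta^3w,\quad\omega\in\operatorname{supp}\chi .
\end{equation}
Then there is a model $r$ with poles in $S$ such that
\[
\|F-r\|\le(1+o(1))E\qquad\text{and}\qquad\sup_{t>0}|(\chi F)^\vee(t)-r^\vee(t)|\le CE\,\frac{\log N}N .
\]
\end{prop}

\Proof We use the kernel of the Hermite--Walsh interpolation formula \cite{Wa}:
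\[
r(\nu)=\frac1{2\pi}\int\chi(\omega)F(i\omega)\,\frac{1-B(\nu)/B(i\omega)}{\nu-i\omega}\,d\omega .
\]
For each $\omega$ the kernel is strictly proper in $\nu$ with poles in $S$. The same is therefore true of $r$, which is real by symmetry. Write $\mathcal C[G](\nu)=\frac1{2\pi}\int\frac{G(\omega)\,d\omega}{\nu-i\omega}$. Then
\begin{equation}\label{split}
r=\mathcal C[\chi F]-B\,\mathcal C[\chi\Phi]\qquad\text{on }\re\nu>0,\quad\text{where }\Phi=F/B .
\end{equation}
The function $\Phi$ is analytic on the rectangles in (\ref{delay}). By (\ref{logder}) and (\ref{delay}) it satisfies
\[
|\Phi(-v+i\omega)|\le|F(i\omega)|\,e^{-\eta\tau Nv/2}
\]
there. The right side is at most $Ee^{-cNv}$ for $\omega\in\operatorname{supp}\chi'$. On the line $v=v_0$ it is at most $CEe^{-cNw}$, because $\|F\|\le CEe^{CNw^2}$ and $w\to0$.

An analytic function $\Psi$ of $\zeta=-v+i\omega$ satisfies $\partial_v\Psi=i\partial_\omega\Psi$, so that $\frac d{dv}\int\chi\Psi\,d\omega=-i\int\chi'\Psi\,d\omega$. Take $\Psi=\Phi(\zeta)/(\nu-\zeta)$ and integrate over $0\le v\le v_0$. For $\re\nu>0$ this gives
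\[
\mathcal C[\chi\Phi](\nu)=\int\frac{d\sigma(\zeta)}{\nu-\zeta},\qquad
2\pi\,d\sigma=\chi\Phi\,d\omega\big|_{v=v_0}+i\chi'\Phi\,d\omega\,dv\big|_{0<v<v_0}.
\]
Hence, uniformly on $\re\nu>0$,
\[
|\mathcal C[\chi\Phi]|\le CEe^{-cNw}+\frac{CE}{w}\int_0^{v_0}e^{-cNv}\log\Big(2+\frac wv\Big)dv\le CE\,\frac{\log(Nw)}{Nw}=o(E).
\]
On the mirror images of the rectangles we have $|F(v+i\omega)|\le|F(i\omega)|e^{-\tau Nv/2}$. The same argument therefore gives $\mathcal C[\chi F]=o(E)$ uniformly on $\re\nu<0$. The jump of $\mathcal C[\chi F]$ across the axis is $\chi F$. So (\ref{split}) yields $r(i\omega)=\chi(\omega)F(i\omega)+o(E)$, and the first claim follows.

On $\re\nu>0$, $\mathcal C[\chi F]$ is the Laplace transform of the restriction of $(\chi F)^\vee$ to $t>0$. By (\ref{split}), the transform of $(\chi F)^\vee-r^\vee$ is thus $\int B(\nu)(\nu-\zeta)^{-1}d\sigma(\zeta)$. The inverse transform of $B(\nu)/(\nu-\zeta)$ is
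\[
e^{\zeta t}+\frac1{2\pi}\int\frac{B(i\omega)-1}{i\omega-\zeta}\,e^{i\omega t}d\omega .
\]
Since $|B(i\omega)-1|\le\min(2,CN/|\omega|)$, this is $O(\log(N/v))$ for all $t>0$. Finally, $\int\log(N/v)\,d|\sigma|\le CE(\log N)/N$. \QED

When the poles are free we space them equally, as is done for a pure delay in \cite{FOB}.

\begin{prop}\label{comb}
For every width $w$ there is an $S$ that satisfies (\ref{delay}) and has at most $(1+6\eta)\,2\tau Nw/\pi$ points.
\end{prop}

\Proof Put $a=\eta^2w$ and $\Delta=2\pi/((1+3\eta)\tau N)$. Let $S$ consist of the points $-a\pm i(\omega_0+j\Delta)$, $j\in\mathbb Z$, with $|j\Delta|\le(1+2\eta)w$. Their number is as stated. Let $v\le v_0=\eta a$. A point of $S$ at vertical distance $u$ from $-v+i\omega$ contributes
\[
\frac12\log\frac{(a+v)^2+u^2}{(a-v)^2+u^2}=\operatorname{artanh}\frac{2av}{a^2+v^2+u^2}\ge\frac{2av}{(1+\eta^2)a^2+u^2}
\]
to $\log|B|$. If $\omega\in\operatorname{supp}\chi$, then $S$ contains all points of the progression with $|u|\le\eta w=a/\eta$. As $\Delta/a\to0$, their contributions add up to at least
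\[
\frac{2v}\Delta\Big(\int_{-1/\eta}^{1/\eta}\frac{dx}{1+\eta^2+x^2}-o(1)\Big)\ge\frac{2\pi v}\Delta(1-\eta)\ge(1+\eta)\tau Nv .
\]
\QED

\section{The Dominant Poles}

We now restrict the poles to the eigenvalues. It turns out that these should be ranked by their contribution to the delay at $\omega_0$, namely
\[
d(\zeta)=|\re\zeta|\Big(\frac1{|i\omega_0-\zeta|^2}+\frac1{|i\omega_0+\zeta|^2}\Big).
\]
Give each of two copies of $[0,\pi]$ the measure $d\phi/\pi$. Let $d^*:[0,2]\to(0,\infty)$ be the nonincreasing rearrangement of the function $d(\nu_\pm(\phi))$ on their union.

\begin{theo}\label{own}
The equation $\int_0^\theta d^*=\tau$ has a unique solution, and $0<\theta<1$. Under (\ref{eps}),
\[
\nf^*(N,\varepsilon)\sim\nt^*(N,\varepsilon)\sim\theta N .
\]
\end{theo}

\Proof The $\phi_\ell$ are equidistributed and $d$ is continuous on $\Sigma$. So for $0\le s\le2$, the $\lfloor sN\rfloor$ largest values of $d$ on the eigenvalues have sum $N\int_0^sd^*+o(N)$. Take the real part of the logarithmic derivative of the product in (\ref{aN}) at $i\omega_0$ and compare it with (\ref{logder}). This gives
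\[
\tau=\frac12\int_0^2d^*-\frac{fg}{f^2+g^2\omega_0^2}<\int_0^1d^* ,
\]
which proves the first claim.

Let $S$ be a selection of eigenvalues that is closed under conjugation, and put $D=\sum_{\zeta\in S}d(\zeta)$. Then $(B'/B)(i\omega_0)=-D$, and $(B'/B)'=O(N)$ on $|\re\nu|\le v_1$. Hence
\begin{equation}\label{Bown}
\log|B(-v+i\omega_0+iu)|=vD+O\big(Nv(v+|u|)\big),\qquad0\le v\le v_1,\quad u\in\mathbb R .
\end{equation}
Let $F$ be $a_N$ or $\hat y_N$, according to the count in question.

\emph{Upper bound.} Fix $s\in(\theta,2)$. Let $S$ consist of the $sN+O(1)$ eigenvalues with the largest $d$, conjugates being taken together. Then $D\ge(1+2\eta)\tau N$ for some fixed small $\eta$. By (\ref{Bown}), condition (\ref{delay}) holds for every width. Choose a width with $Nw^2/\log(N/\varepsilon)\to\infty$, so that $E=o(\varepsilon\Lambda^N/N)$. By (\ref{tail}) and (\ref{far}) we have $\int|(1-\chi)F|\le CE$. Proposition \ref{approx} thus gives a model with error $O(E)$ in either norm, and this is small enough.

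\emph{Lower bound.} Fix $s<\theta$. Suppose that for infinitely many $N$ a model $r$ has the required accuracy, and that its poles form a selection $S$ of at most $sN$ eigenvalues. Then $D\le(\tau-c)N$.

We first show that $\|r\|\le CN\Lambda^N$. This is clear for the frequency response. For the impulse response we have $|r^\vee|\le2Z_N$, so $|r|\le2NZ_N$ on $\re\nu=1/N$. Let $B_1=\prod_{\zeta\in S}(\nu-2/N+\bar\zeta)/(\nu-\zeta)$. The maximum principle for $r/B_1$ gives $|r|\le2NZ_N|B_1|$ on $\re\nu\le1/N$. On the imaginary axis $|B_1|\le(1+C/N)^{2N}$, and the bound follows.

By the same Bernstein--Walsh argument, $|r|\le\|r\|\,|B|$ on $\re\nu\le0$. Define
\[
J(G)=\int G(i\omega_0+iu)\,e^{i\tau Nu-|b|Nu^2/2}\,du .
\]
In $J(r)$ we move the contour to $\re\nu=-N^{-1/2}$. By (\ref{Bown}),
\[
|J(r)|\le C\|r\|\int e^{-c\sqrt N+C\sqrt N|u|-|b|Nu^2/2}du\le CN\Lambda^Ne^{-c\sqrt N}.
\]
Put $U=|F(i\omega_0)|\sqrt{2\pi/(N|b|)}$. By (\ref{gauss}) and (\ref{far}), $|J(F)|/U\to|1+b/|b||^{-1/2}\ge1/\sqrt2$. Consequently
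\[
|J(F-r)|\ge\big(1/\sqrt2-o(1)\big)U .
\]
On the other hand, $\|F-r\|\le\frac14\|F\|$ implies $|J(F-r)|\le(\frac14+o(1))U$. For the impulse response,
\[
J(F-r)=\sqrt{\frac{2\pi}{N|b|}}\int_0^\infty(y_N-r^\vee)(t)\,e^{-i\omega_0t}\,e^{-(t-\tau N)^2/(2N|b|)}dt ,
\]
so $|J(F-r)|\le2\pi\varepsilon Z_N\le(\frac12+o(1))U$ by (\ref{packet}). Both cases are contradictory. \QED

\section{The Frequency Response}

From here on the poles are free. With $\tau$ and $\beta$ as in Proposition \ref{peak}, define
\[
K=\frac{2\tau}\pi\sqrt{\frac2\beta}\,,\qquad w_\pm(m)=(1\pm\eta)\sqrt{\frac{2m}{\beta N}}\,.
\]
If $\log4\le m=o(N)$, then $w_\pm(m)$ are widths and $2\tau Nw_\pm/\pi=(1\pm\eta)K\sqrt{Nm}$. We record three facts.

\begin{enumerate}
\item[(A)] For $w=w_+(m)$ we have $E\le e^{-(1+\eta)m}|F(i\omega_0)|$ by (\ref{tail}). The model given by Propositions \ref{approx} and \ref{comb} then has order at most $(1+8\eta)K\sqrt{Nm}$.
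\item[(B)] On $|\omega-\omega_0|\le w_-(m)$ we have $|F(i\omega)|\ge e^{-(1-\eta)m}|F(i\omega_0)|$ by (\ref{gauss}), and $\frac d{d\omega}\arg F(i\omega)\sim-\tau N$ by (\ref{logder}). So $F(i\omega)$ is real, with alternating signs, at $(1-\eta+o(1))K\sqrt{Nm}$ points of this interval. We call these the \emph{test points}.
\item[(C)] If $r$ is a model of order $n$, then $\re r(i\omega)$ changes sign at most $n$ times on $\omega>0$. Indeed, it is a polynomial in $\omega^2$ of degree at most $n$, divided by a positive function.
\end{enumerate}

\begin{theo}\label{freq}
Under (\ref{eps}), $\ \nf(N,\varepsilon)\sim K\sqrt{N\log(1/\varepsilon)}$.
\end{theo}

\Proof Take $F=a_N$ and $m=\log(1/\varepsilon)$, and note that $e^{\eta m}\ge4^\eta>1$. The model in (A) has error at most $(1+o(1))E\le\varepsilon\|a_N\|$. Conversely, $|a_N|>\varepsilon\|a_N\|$ at the test points. So if $\|a_N-r\|\le\varepsilon\|a_N\|$, then $\re r$ alternates in sign at these points. By (C) the order of $r$ is at least $(1-\eta+o(1))K\sqrt{Nm}$. Now let $\eta\to0$. \QED

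\section{The Impulse Response}

A model of the impulse response may have many small echoes of the true pulse. Under periodic forcing such echoes add up, which is why Theorem \ref{freq} does not apply. We keep them small by means of power sums. For real $\vartheta_1,\dots,\vartheta_q$ put $s_k=\frac1q\sum_je^{ik\vartheta_j}$. Two constructions are known.
\begin{itemize}
\item For all $q$ and $L$ one can achieve $|s_k|\le C\sqrt{\log(L+1)/q}$ for $1\le k\le L$, with an absolute constant $C$ (Erd\H os and R\'enyi \cite{ER}).
\item For $q$ prime and every integer $p\ge2$ one can achieve $|s_k|\le(p-1)/\sqrt q$ for $1\le k\le q^p-2$ (Andersson \cite[Lemma 1]{An}, from an estimate of Katz \cite{Ka}).
\end{itemize}
Fix $\alpha>0$ and take $p>2/\alpha$ in the second construction. It follows that for every $\delta>0$ we can have $|s_k|\le\delta$ for $1\le|k|\le N^2$, with
\begin{equation}\label{turan}
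q\le\min\big(1+C\delta^{-2}\log N,\ C_\alpha(\delta^{-2}+N^\alpha)\big).
\end{equation}

\begin{prop}\label{sample}
Let $F(\nu)=\hat y_N(\nu-1/N)$. Let $w$ and $\chi$ be as in Section 3, or else let $w=0$ and $\chi=0$. For $1/N\le\delta\le1$ there is a model $r$ of order at most $C\delta^{-2}\log N$ with
\[
\sup_{t>0}\big|e^{-t/N}((1-\chi)F)^\vee(t)-r^\vee(t)\big|\le C\delta H,\qquad\text{where }H=\frac{(1+Nw^2)E}{\sqrt N}.
\]
If $\delta\le N^{-\alpha}$ for a fixed $\alpha>0$, the order can be taken to be at most $C\delta^{-2}$.
\end{prop}

\Proof Let $\psi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\psi(x-l)=1$. Put $\langle l\rangle=1+\big||l|-w\sqrt N\big|$. For the $O(\log N)$ integers $l$ with $\langle l\rangle\le\log N$, define
\[
G_l(\omega)=\psi\big(\sqrt N(\omega-\omega_0)-l\big)\,(1-\chi(\omega))\,F(i\omega).
\]
By (\ref{tail}) and (\ref{far}), $(1-\chi)F$ differs from $\sum_l\big(G_l(\omega)+\overline{G_l(-\omega)}\big)$ by a function whose $L^1$ norm is $O(EN^{-2})$. This is $O(\delta H)$, so it suffices to approximate the $G_l^\vee$.

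On the support of $G_l$, (\ref{logder}) and Cauchy's estimate give $F'/F+\tau N=O(\sqrt N(1+|l|))$ and $(F'/F)'=O(N)$. So by (\ref{tail}), the $j$-th derivative of $e^{i\tau N\omega}G_l(\omega)$ is $O\big(N^{j/2}(1+l^2)Ee^{-c\langle l\rangle^2}\big)$ for $j\le2$. We also have $1+l^2\le C(1+Nw^2)\langle l\rangle^2$. Two integrations by parts give
\begin{equation}\label{pulse}
|G_l^\vee(t)|\le CH\langle l\rangle^{-4}\Big(1+\frac{|t-\tau N|}{\sqrt N}\Big)^{-2},\qquad t\in\mathbb R.
\end{equation}

For each $l$ choose $q_l$ angles as in (\ref{turan}), with $\delta\langle l\rangle^2$ in place of $\delta$. Put $\omega_{jk}=(\vartheta_j+2\pi k)/\sqrt N$. By Poisson summation,
\[
P_l(t)\equiv\sum_{k\in\mathbb Z}s_k\,G_l^\vee(t-k\sqrt N)=\frac1{q_l\sqrt N}\sum_{j=1}^{q_l}\sum_{k\in\mathbb Z}G_l(\omega_{jk})\,e^{i\omega_{jk}t}.
\]
The support of $G_l$ lies in an interval of length $2/\sqrt N$, so the right side has at most $q_l$ nonzero terms. On the left, the term $k=0$ is $G_l^\vee(t)$. Split the other terms at $|k|=N^2$ and use (\ref{pulse}). This gives
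\[
|P_l(t)-G_l^\vee(t)|\le CH\langle l\rangle^{-4}\big(\delta\langle l\rangle^2+N^{-2}\big)\qquad\text{for }0\le t\le N^2 .
\]
For $t>N^2$ the difference is at most $CH\langle l\rangle^{-4}$, while $e^{-t/N}\le e^{-N}$. Since $\sum_l\langle l\rangle^{-2}\le C$, the model defined by
\[
r^\vee(t)=2e^{-t/N}\re\sum_lP_l(t)
\]
has the stated accuracy. Its order is at most $2\sum_lq_l$. By (\ref{turan}) this is $O(\delta^{-2}\log N)$, and it is also $O(\delta^{-2}+N^\alpha\log N)$. \QED

For the lower bounds we need a theorem of Alon \cite[Theorem 9.3]{Al}. If a real $L\times L$ matrix has unit diagonal, and its other entries are at most $\delta$ in modulus, where $L^{-1/2}\le\delta<\frac12$, then its rank is at least $c\log L/(\delta^2\log(1/\delta))$. Here $c$ is an absolute constant.

\begin{theo}\label{imp}
Assume (\ref{eps}).\\
{\bf i)} If $\varepsilon\ge N^{-1/4}\log N$, then
\[
\frac{c\log N}{\varepsilon^2\log(1/\varepsilon)}\le\nt(N,\varepsilon)\le\frac{C\log N}{\varepsilon^2}.
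\]
In particular, $\nt(N,\varepsilon)\asymp\log N$ for fixed $\varepsilon$.\\
{\bf ii)} If $c_0N^{-1/4}\le\varepsilon\le N^{-\alpha}$ for fixed $c_0,\alpha>0$, then $\nt(N,\varepsilon)\asymp\varepsilon^{-2}$.\\
{\bf iii)} If $\varepsilon=N^{-1/4}e^{-m}$ with $m\to\infty$, then $\nt(N,\varepsilon)\sim K\sqrt{Nm}$.
\end{theo}

\Proof \emph{Upper bounds.} Let $F(\nu)=\hat y_N(\nu-1/N)$. For $t>0$,
\[
y_N(t)=e^{-t/N}(\chi F)^\vee(t)+e^{-t/N}((1-\chi)F)^\vee(t).
\]
For i) and ii) take $w=0$ and $\chi=0$. Then $H\asymp Z_N$, and Proposition \ref{sample} applies with $\delta$ a small multiple of $\varepsilon$.

For iii) take $w=w_+(m)$. We approximate the first term by $e^{-t/N}r^\vee(t)$, with $r$ the model in (A). We approximate the second by Proposition \ref{sample} with $\delta=N^{-1/4}$. The total order is at most $(1+8\eta)K\sqrt{Nm}+O(\sqrt N)$. The total error is at most
\[
CmEN^{-3/4}\le Cme^{-\eta m}\,\varepsilon Z_N=o(\varepsilon Z_N).
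\]
Now let $\eta\to0$.

\emph{Lower bounds in i) and ii).} Let $r$ be a model of order $n$ with $|y_N-r^\vee|\le\varepsilon Z_N$. By (\ref{packet}), $|y_N|$ attains its maximum at some $t_0=\tau N+O(\sqrt N)$. Given a step $\Delta$, put $L=\lfloor\tau N/(2\Delta)\rfloor$ and
\[
X_{jk}=\frac{r^\vee(t_0+(j-k)\Delta)}{r^\vee(t_0)},\qquad1\le j,k\le L .
\]
All the arguments are positive. The translates of $r^\vee$ solve one linear differential equation of order at most $n$, so $\operatorname{rank}X\le n$. The diagonal entries are $1$, and by (\ref{packet})
\begin{equation}\label{entries}
|X_{jk}|\le\tfrac43\varepsilon+Ce^{-c(j-k)^2\Delta^2/N}+CN^{-1/2}.
\end{equation}

For i) let $\Delta$ be a large multiple of $\sqrt{N\log N}$. The off-diagonal entries are then at most $\delta=\frac32\varepsilon$. Since $L\asymp\sqrt{N/\log N}$, we have $L^{-1/2}\le\delta<\frac12$, and Alon's theorem gives the bound.

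For ii) let $\Delta=\sqrt N$, so that $L\asymp\sqrt N$. The trace of $X$ is at most the sum of its singular values. The Cauchy--Schwarz inequality and (\ref{entries}) therefore give
\[
L^2\le n\sum_{j,k}X_{jk}^2\le Cn(L+\varepsilon^2L^2).
\]
Since $\varepsilon^2L\ge c$, we obtain $n\ge c\varepsilon^{-2}$.

\emph{Lower bound in iii).} With $r$ as before, put $F(\nu)=\hat y_N(\nu+1/N)$ and $r_1(\nu)=r(\nu+1/N)$. By Plancherel's theorem,
\begin{equation}\label{planch}
\int|F(i\omega)-r_1(i\omega)|^2d\omega\le\pi N\varepsilon^2Z_N^2\le Ce^{-2m}\Lambda^{2N}N^{-1/2}.
\end{equation}
Center an interval of length $1/(\tau N)$ at each test point of (B). By (\ref{logder}) these intervals are disjoint, and on each of them $\re F(i\omega)$ keeps its sign and has modulus at least $ce^{-m}\Lambda^N$. Call an interval \emph{bad} if $\re r_1(i\omega)$ has that sign nowhere on it. A bad interval contributes at least $ce^{-2m}\Lambda^{2N}/N$ to (\ref{planch}), so there are $O(\sqrt N)$ of them. Deleting one term from a sequence of signs removes at most two sign changes. Thus (C) gives
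\[
n\ge(1-\eta+o(1))K\sqrt{Nm}-O(\sqrt N).
\]
Since $m\to\infty$ and $\eta$ is arbitrary, the proof is complete. \QED

Part i) does not determine the constant in front of $\log N$. It also leaves a factor $\log(1/\varepsilon)$ undecided when $\varepsilon$ tends to zero more slowly than every power of $N$.

All errors so far were measured against the peak, which is exponentially large. If an absolute error is prescribed instead, order $N$ is needed wherever the poles are placed.

\begin{cory}\label{abs}
For every fixed $a>0$, both $\nf(N,e^{-aN})$ and $\nt(N,e^{-aN})$ are $\asymp N$. In particular, a model of $a_N$ or of $y_N$ whose error is bounded independently of $N$ has order at least $cN$.
\end{cory}

\Proof Both counts are at most $2N$. Suppose that one of them, say $n_N$, is $o(N)$ along a subsequence. Choose $m=o(N)$ with $m/\log N\to\infty$, such that $\sqrt{Nm}/n_N\to\infty$ along this subsequence. By Theorem \ref{freq} or Theorem \ref{imp} iii), accuracy $e^{-m}$ eventually requires more than $n_N$ poles. This is impossible, because $e^{-m}\ge e^{-aN}$. The last claim follows on taking $a<\log\Lambda$. \QED

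\end{document}
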